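\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}

\title{Moments of the free Jacobi process: a finite difference approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Demni and Hamdi on the large size limit of the time-dependent part of the moments of the Hermitian Jacobi process, when both sides of the corner grow proportionally to the dimension. After rescaling, the alternating sum over hooks is a sum of mixed finite differences of smooth functions, and these converge to the corresponding derivatives. The only analytic tool is the fundamental theorem of calculus. The proof also gives the coefficients of the limit, previously described by a double recurrence, as Taylor coefficients of an explicit rational function.
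\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, background and main result}

\subsection{Unitary Brownian motion and Jacobi processes}
Expanding a power sum in Schur polynomials writes the moments of a unitarily invariant random matrix as alternating sums over hooks. The terms of such a sum are typically much larger than the sum itself, so that the large size limit depends on cancellations. Biane \cite{Bia} worked them out for the Brownian motion on the unitary group. Carr\'e, Deneufch\^atel, Luque and Vivo \cite{CDLV} did so for the Jacobi unitary ensemble, by means of Newton's interpolation formula.

The Hermitian Jacobi process links these two models. It is given by $J_t = X_tX_t^{\star}$, where $X_t$ is the $m \times p$ upper-left corner of a $d \times d$ unitary Brownian motion. When time is divided by $d$ and
\begin{equation}\label{Regime}
d \rightarrow +\infty, \qquad \frac{m}{d} \rightarrow \lambda\theta, \qquad \frac{p}{d} \rightarrow \theta, \qquad \lambda \in \,]0,1], \quad \theta \in \,]0,1[,
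\end{equation}
its normalized moments converge to those of the free Jacobi process of Demni \cite{Dem}. For $\lambda = 1, \theta = 1/2$, Demni, Hamdi and Hmidi \cite{DHH} expressed the limiting moments through Laguerre polynomials. Arbitrary parameters were treated by Demni and Hamdi \cite{DH}, whose main theorem is the subject of this note. The general solution has remained much harder to use than the special one. For instance, Bernard, Piroli and Scopa \cite{BPS} keep to $\lambda = 1, \theta = 1/2$ for this reason in their recent work on quantum exclusion processes.

\subsection{The moment formula at finite size}
A hook is a partition of the form $\alpha = (\alpha_1, 1, \dots, 1)$. We write $|\alpha|$ for its weight and $l(\alpha)$ for its length, so that $|\alpha| = \alpha_1 + l(\alpha) - 1$. Set $q := d-p$ and
\begin{equation}\label{HookSum}
S_n^{(m,p,d)}(t) := \sum_{\substack{\alpha \textrm{ hook} \\ |\alpha| = n, \, l(\alpha) \leq m}} \ \sum_{\substack{\tau \subseteq \alpha \\ \tau \neq \emptyset}}
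\frac{(-1)^{n-\alpha_1} e^{-\nu_\tau t/d} \, V_{\alpha_1, \tau_1} \, U_{l(\alpha), l(\tau)}}{(d+\tau_1-l(\tau))(\tau_1+l(\tau)-1)},
\end{equation}
where $\subseteq$ is the inclusion of Young diagrams and
\begin{align*}
\nu_\tau &:= \sum_{i=1}^{l(\tau)} \tau_i(\tau_i + d + 1 - 2i), \\
V_{\alpha_1, \tau_1} &:= \frac{(d+2\tau_1-1)\Gamma(d+\tau_1)\Gamma(m+\alpha_1)\Gamma(p+\alpha_1)\Gamma(q+\tau_1)}{(\alpha_1-\tau_1)!\,(\tau_1-1)!\,\Gamma(d+\alpha_1+\tau_1)\Gamma(p+\tau_1)}, \\
U_{l(\alpha), l(\tau)} &:= \frac{(d+1-2l(\tau))\Gamma(d-l(\alpha)-l(\tau)+1)\Gamma(p-l(\tau)+1)}{(l(\alpha)-l(\tau))!\,(l(\tau)-1)!\,\Gamma(m-l(\alpha)+1)\Gamma(p-l(\alpha)+1)\Gamma(q-l(\tau)+1)\Gamma(d-l(\tau)+1)}.
\end{align*}
Simplifying a formula of Deleaval and Demni \cite{DD}, Demni, Hamdi and Souissi (\cite{DHS}, Theorem 1) proved that, for $m \leq \min(p,q)$,
\begin{equation}\label{Finite}
\mathbb{E}\left(\mathrm{tr}[(J_{t/d})^n]\right) = M_n^{(m,p,d)}(\infty) + S_n^{(m,p,d)}(t),
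\end{equation}
the first term on the right being the $n$-th moment of the Jacobi unitary ensemble. The papers \cite{DHS} and \cite{DH} use the parameters $r = p-m$ and $s = q-m$, which we have eliminated through $r+s+2m = d$.

Formula \eqref{Finite} explains the interest of the sum \eqref{HookSum}, but our proof does not use it. The sum makes sense for all real $m,p,q \geq n$, and we make no integrality assumption on these parameters.

\subsection{Main result}
We denote by $[x^ay^b]f$ the coefficient of $x^ay^b$ in the Taylor expansion of $f$ at the origin.

\begin{teo}\label{Main}
Assume \eqref{Regime}, which holds in particular if $m = \lambda\theta d$ and $p = \theta d$. For all $n \geq 1$ and $t \geq 0$,
\begin{equation}\label{Limit}
\lim_{d \rightarrow +\infty} \frac{1}{m} S_n^{(m,p,d)}(t) = \sum_{h=1}^n (-1)^{h-1}\frac{e^{-ht}}{h} \sum_{l=0}^{h-1} \frac{(2ht)^l}{l!} \, c_{n,h,l}^{(\lambda,\theta)},
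\end{equation}
where $c_{n,h,l}^{(\lambda,\theta)} := [x^{h-1-l}y^{n-h}]\,R_{n,h}(x,y)$ and
\begin{equation}\label{R}
R_{n,h}(x,y) := \frac{(1-2x)(1-x)^h(1-\theta-x)^h(\lambda\theta-x+y)^n(\theta-x+y)^n}{\lambda\theta\,(\theta-x)^h(1-2x+y)^{n+h+1}}.
\end{equation}
\end{teo}

Theorem 1 of \cite{DH} states that, for $m = \lambda\theta d$ and $p = \theta d$, there exist real numbers $c_{n,h,l}^{(\lambda,\theta)}$ for which \eqref{Limit} holds. They are the same as ours because the functions $t^le^{-ht}$ are linearly independent.

The proof in \cite{DH} follows Biane's method. It truncates the exponential series, performs a long division in the variable $d$, bounds by induction the degrees of the coefficients of the quotient, and decides case by case which monomials survive the alternating sums. The form of \eqref{Limit} can also be reached by induction from the differential system for the limiting moments found in \cite{Dem}. That route rests on \eqref{Finite}, on the convergence of the matrix process and on free stochastic calculus.

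Our proof replaces all of this with a count. The partitions $\tau$ of weight $h$ contribute to $S_n^{(m,p,d)}(t)/m$ a finite difference of order $h-1$ in one index $j$ and of order $n-h$ in another index $k$. The summand is $d^{n-1}$ times a smooth function of $(j/d, k/d)$. Since $(h-1)+(n-h) = n-1$, this contribution is a difference quotient with step $1/d$, and so it tends to a derivative.

Two ingredients are borrowed, and both are proved again below. The regrouping of Gamma functions in our first step is that of \cite{DH}, Section 3.1. The integral formula for finite differences in our third step is classical: it is a form of the Hermite--Genocchi formula for equally spaced nodes (see \cite{dB}). For monomials of degree at most the order of the difference, it reduces to the cancellation lemma of \cite{Bia} on which \cite{DH} relies. What we add is the rescaling, which lets this formula act on the whole summand with no preliminary expansion.

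Section \ref{SecProof} contains the complete proof of Theorem \ref{Main}, and the other two sections are complements. In Section \ref{SecCoef} we extract the coefficient of $y^{n-h}$ in \eqref{R} and specialize to $\lambda = 1$. In Section \ref{SecStat} we apply the same argument to the stationary term of \eqref{Finite}.

\section{Finite differences: proof of Theorem \ref{Main}}\label{SecProof}
Fix $n \geq 1$ and $t \geq 0$, and take $d$ so large that $m,p,q \geq n$. The condition $l(\alpha) \leq m$ is then automatic, and all the Gamma functions in \eqref{HookSum} have positive arguments. We successively write the sum in coordinates, rescale them, and let $d$ tend to infinity.

\subsection{First step}
A non-empty hook $\tau$ is determined by its weight $h$ and by the number $j$ of its boxes below the first row. A hook $\alpha \supseteq \tau$ of weight $n$ is obtained by adding $k$ boxes to the first row and $n-h-k$ boxes to the first column. The pairs $(\alpha,\tau)$ in \eqref{HookSum} are therefore indexed by $1 \leq h \leq n$, $0 \leq j \leq h-1$, $0 \leq k \leq n-h$, with
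\begin{equation*}
\tau_1 = h-j, \qquad l(\tau) = j+1, \qquad \alpha_1 = h-j+k, \qquad l(\alpha) = n-h+j-k+1.
\end{equation*}
The denominator in \eqref{HookSum} equals $h(d+h-2j-1)$, and so does $\nu_\tau = (h-j)(d+h-j-1) + j(d-j-1)$. Write $(z)_N := z(z+1)\cdots(z+N-1)$. Each Gamma function of $V_{\alpha_1,\tau_1}$ pairs with one of $U_{l(\alpha),l(\tau)}$:
\begin{align*}
\frac{\Gamma(z+\tau_1)}{\Gamma(z-l(\tau)+1)} &= (z-j)_h, && z = d,p,q, \\
\frac{\Gamma(z+\alpha_1)}{\Gamma(z-l(\alpha)+1)} &= (z-n+h-j+k)_n, && z = m,p, \\
\frac{\Gamma(d+\alpha_1+\tau_1)}{\Gamma(d-l(\alpha)-l(\tau)+1)} &= (d-n+h-2j+k-1)_{n+h+1}.
\end{align*}
Collecting the sign and the four factorials, we obtain
\begin{equation}\label{Coord}
\frac{1}{m}S_n^{(m,p,d)}(t) = \sum_{h=1}^n \frac{(-1)^{h-1}}{h}\, T_h, \qquad
T_h := \sum_{j=0}^{h-1}\sum_{k=0}^{n-h} \frac{(-1)^{h-1-j}}{j!\,(h-1-j)!}\,\frac{(-1)^{n-h-k}}{k!\,(n-h-k)!}\, G_h(j,k),
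\end{equation}
where
\begin{multline}\label{G}
G_h(j,k) := e^{-ht(d+h-2j-1)/d} \\
\times \frac{(d-2j-1)(d+2h-2j-1)\,(d-j)_h\,(d-p-j)_h\,(m-n+h-j+k)_n\,(p-n+h-j+k)_n}{m\,(d+h-2j-1)\,(p-j)_h\,(d-n+h-2j+k-1)_{n+h+1}}.
\end{multline}

\subsection{Second step}
Fix $h$ and put
\begin{equation*}
x = \frac{j}{d}, \qquad y = \frac{k}{d}, \qquad \omega_d := \left(\frac{1}{d}, \frac{m}{d}, \frac{p}{d}\right), \qquad \omega_\infty := \lim_{d \rightarrow +\infty}\omega_d = (0,\lambda\theta,\theta).
\end{equation*}
The fraction in \eqref{G} has $2n+2h+2$ linear factors in its numerator and $n+2h+3$ in its denominator, that is, $n-1$ more above than below. Divide each of them by $d$. It becomes a fixed affine function of $(x,y,\omega_d)$: for instance, $m-n+h-j+k$ becomes $m/d - x + y + (h-n)/d$. The exponent in \eqref{G} is such a function too. At the point $(0,0,\omega_\infty)$, each rescaled factor of the denominator equals $\lambda\theta$, $\theta$ or $1$, so none vanishes. Hence
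\begin{equation}\label{Scale}
G_h(j,k) = d^{n-1}\,\Phi\left(\frac{j}{d},\frac{k}{d},\omega_d\right),
\end{equation}
where the function $\Phi$ does not depend on $d$ and is smooth in a neighbourhood of $(0,0,\omega_\infty) \in \mathbb{R}^5$. At $\omega_\infty$ the Pochhammer symbols become powers, and we read off from \eqref{G} that
\begin{equation}\label{Phi}
\Phi(x,y,\omega_\infty) = e^{-ht}\,e^{2htx}\,R_{n,h}(x,y).
\end{equation}

\subsection{Third step}
A difference quotient is an average of the corresponding derivative:

\begin{lem}\label{Diff}
Let $a,b \geq 0$ be integers, let $\epsilon > 0$, and let $f$ be smooth near $[0,a\epsilon] \times [0,b\epsilon]$. Then
\begin{equation*}
\frac{1}{\epsilon^{a+b}}\sum_{j=0}^a\sum_{k=0}^b \frac{(-1)^{a-j}}{j!\,(a-j)!}\,\frac{(-1)^{b-k}}{k!\,(b-k)!}\, f(j\epsilon,k\epsilon)
= \frac{1}{a!\,b!}\int_{[0,1]^{a+b}} (\partial_x^a\partial_y^b f)\Big(\epsilon\sum_{i=1}^a u_i,\ \epsilon\sum_{i=1}^b v_i\Big)\,\mathrm{d}u\,\mathrm{d}v,
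\end{equation*}
the right-hand side being $f(0,0)$ when $a=b=0$.
\end{lem}
\begin{proof}
Set
\begin{equation*}
\Delta_x f(x,y) := \frac{f(x+\epsilon,y) - f(x,y)}{\epsilon} = \int_0^1 (\partial_x f)(x+\epsilon u, y)\,\mathrm{d}u,
\end{equation*}
and define $\Delta_y$ likewise. Both sides equal $(\Delta_x^a\Delta_y^b f)(0,0)/(a!\,b!)$: the left one by the binomial theorem, and the right one by iterating the integral.
\end{proof}

For large $d$, apply the lemma to $f = \Phi(\cdot,\cdot,\omega_d)$ with $a = h-1$, $b = n-h$ and $\epsilon = 1/d$. Since $a+b = n-1$, the left-hand side is exactly $T_h$, by \eqref{Scale}. Thus $T_h$ is an average of the values of $\partial_x^a\partial_y^b\Phi(x,y,\omega_d)/(a!\,b!)$ at points $(x,y) \in [0,n/d]^2$. This derivative is continuous at $(0,0,\omega_\infty)$, so \eqref{Phi} gives
\begin{equation*}
\lim_{d \rightarrow +\infty} T_h = [x^{h-1}y^{n-h}]\,\Phi(x,y,\omega_\infty) = e^{-ht}\sum_{l=0}^{h-1}\frac{(2ht)^l}{l!}\,[x^{h-1-l}y^{n-h}]\,R_{n,h}(x,y).
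\end{equation*}
Inserting this limit in \eqref{Coord} proves Theorem \ref{Main}. \qed

\section{On the coefficients of the limit}\label{SecCoef}

\subsection{The case of arbitrary $\lambda$ and $\theta$}
One change of variable removes $y$ from the expression of the coefficients.

\begin{pro}\label{OneVar}
For $\lambda \in \,]0,1]$, $\theta \in \,]0,1[$ and $0 \leq l \leq h-1 \leq n-1$,
\begin{equation*}
c_{n,h,l}^{(\lambda,\theta)} = [x^{h-1-l}]\,\frac{(1-x)^h}{\lambda\theta\,(1-2x)^{2n}}\sum_{i=0}^{n-h}\binom{n}{i}\binom{n}{n-h-i}\big((\lambda\theta-x)(1-\theta-x)\big)^{n-i}\big((\theta-x)(1-\lambda\theta-x)\big)^{i}.
\end{equation*}
\end{pro}
\begin{proof}
Fix a small $x$ and write $z := 1-2x$. By \eqref{R},
\begin{equation}\label{Res}
[y^{n-h}]\,R_{n,h}(x,y) = \frac{(1-x)^h(1-\theta-x)^h}{\lambda\theta\,(\theta-x)^h}\ \operatorname*{Res}_{y=0}\frac{z\,(\lambda\theta-x+y)^n(\theta-x+y)^n}{(z+y)^{n+h+1}\,y^{n-h+1}}\,\mathrm{d}y.
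\end{equation}
Substitute $y = zw/(1-w)$. For $\kappa \in \{\lambda\theta,\theta\}$ we have
\begin{equation*}
\kappa-x+y = \frac{\kappa-x+(1-\kappa-x)w}{1-w}, \qquad z+y = \frac{z}{1-w}, \qquad \mathrm{d}y = \frac{z\,\mathrm{d}w}{(1-w)^2}.
\end{equation*}
The powers of $1-w$ cancel, and the residue becomes
\begin{multline*}
z^{-2n}\,[w^{n-h}]\,\big(\lambda\theta-x+(1-\lambda\theta-x)w\big)^n\big(\theta-x+(1-\theta-x)w\big)^n \\
= z^{-2n}\sum_{i=0}^{n-h}\binom{n}{i}\binom{n}{n-h-i}(\lambda\theta-x)^{n-i}(1-\lambda\theta-x)^i(\theta-x)^{h+i}(1-\theta-x)^{n-h-i}.
\end{multline*}
It remains to insert this in \eqref{Res} and to take the coefficient of $x^{h-1-l}$.
\end{proof}

\begin{rem}
In \cite{DH}, Section 5.4, the number $c_{n,h,l}^{(\lambda,\theta)}$ is the term $Z_{h-1-l,n-h}$ of the solution to a double recurrence
\begin{equation*}
\sum_{u=0}^a\sum_{v=0}^b Z_{u,v}B_{a-u,b-v} = A_{a,b}.
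\end{equation*}
By the binomial theorem, the multiple sums $A_{a,b}$ and $B_{a,b}$ given there are the coefficients of $x^ay^b$ in
\begin{equation*}
\frac{(1-2x)^2(1-x)^h(1-\theta-x)^h(\lambda\theta-x+y)^n(\theta-x+y)^n}{\lambda\theta^{h+1}}
\quad \textrm{and} \quad (1-2x)\left(1-\frac{x}{\theta}\right)^h(1-2x+y)^{n+h+1}
\end{equation*}
respectively. The ratio of these polynomials is $R_{n,h}$. Hence the recurrence is solved by $Z_{a,b} = [x^ay^b]R_{n,h}$, in agreement with Theorem \ref{Main}.
\end{rem}

\subsection{The case $\lambda = 1$}
For square corners, the binomial coefficient $\binom{2n}{n-h}$ factors out for every $l$ and every $\theta$.

\begin{cor}
For $\theta \in \,]0,1[$ and $0 \leq l \leq h-1 \leq n-1$,
\begin{equation*}
c_{n,h,l}^{(1,\theta)} = \frac{1}{4^n\theta}\binom{2n}{n-h}\,[x^{h-1-l}]\,(1-x)^h\left(1-\frac{(1-2\theta)^2}{(1-2x)^2}\right)^n.
\end{equation*}
\end{cor}
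\begin{proof}
When $\lambda = 1$, the two products raised to the powers $n-i$ and $i$ in Proposition \ref{OneVar} both equal
\begin{equation*}
(\theta-x)(1-\theta-x) = \frac{(1-2x)^2-(1-2\theta)^2}{4}.
\end{equation*}
The remaining sum over $i$ is $\binom{2n}{n-h}$ by the Chu--Vandermonde identity.
\end{proof}

Taking $l = h-1$ gives the value $\theta^{n-1}(1-\theta)^n\binom{2n}{n-h}$ found in \cite{DH}. Taking instead $\theta = 1/2$ gives
\begin{equation*}
c_{n,h,l}^{(1,1/2)} = \frac{(-1)^{h-1-l}}{2^{2n-1}}\binom{2n}{n-h}\binom{h}{l+1}.
\end{equation*}
In terms of the Laguerre polynomials $L_{h-1}^{(1)}(u) = \sum_{l=0}^{h-1}\binom{h}{l+1}(-u)^l/l!$, the limit \eqref{Limit} is then
\begin{equation*}
\frac{1}{2^{2n-1}}\sum_{h=1}^n\binom{2n}{n-h}\frac{e^{-ht}}{h}L_{h-1}^{(1)}(2ht),
\end{equation*}
which is the time-dependent part of the moment formula of \cite{DHH}.

\section{A further application: the stationary term}\label{SecStat}
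The first term of \eqref{Finite}, whose limit is already known from \cite{CDLV}, can be handled by the same count. For integers $n \leq m \leq \min(p,q)$, Corollary II.3 of that paper reads, in our notation,
\begin{equation*}
\frac{1}{m}M_n^{(m,p,d)}(\infty) = \frac{(-1)^{n-1}}{n}\sum_{j=0}^{n-1}\frac{(-1)^{n-1-j}}{j!\,(n-1-j)!}\,\frac{(m-j)_n(p-j)_n}{m\,(d-j)_n}.
\end{equation*}
The last fraction again has $n-1$ more linear factors above than below. We rescale as in the second step and apply Lemma \ref{Diff} with $a = n-1$ and $b = 0$. Along integers $m \leq \min(p,q)$ satisfying \eqref{Regime}, this gives
\begin{equation*}
\lim_{d \rightarrow +\infty}\frac{1}{m}M_n^{(m,p,d)}(\infty) = \frac{(-1)^{n-1}}{n\lambda\theta}\,[x^{n-1}]\left(\frac{(\lambda\theta-x)(\theta-x)}{1-x}\right)^n.
\end{equation*}
In this range of parameters, \eqref{Finite} shows that the $n$-th moment of the free Jacobi process at time $t$ is the sum of this number and of the right-hand side of \eqref{Limit}.

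\end{document}
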